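# The Trade-off between Money and Sharing in Achieving Envy-freeness and Equitability

Claude

*Autonomous unpublished manuscript*

**Abstract.** With payments, $n$ agents with additive valuations can always divide $m$ indivisible goods in a way that is both envy-free and equitable. When each good is worth at most one dollar, the subsidy may have to be as large as $(n-1)m$. We determine how this cost falls when a few goods may be shared. Suppose that all agents have the same total value for the goods, and that $k=\binom q2-1$ goods may be shared, where $2\le q\le n$. Then the worst-case minimal subsidy is $(n/q-1)m$, up to an additive term independent of $m$. The main tool is a Carathéodory-type theorem for matrices whose column maxima can be chosen in distinct rows. For arbitrary additive valuations with item values in $[-1,1]$, it shows that $\binom n2$ shared items bring the subsidy within $n^3$ of the optimum for fully divisible items. Finally, for additive goods with a common total value, the worst-case number of shared items needed to avoid money altogether is between $\binom n2$ and $\binom n2+n-2$.

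## 1. Introduction

Heirs who want an exactly fair division of an estate have two classical remedies for indivisibility. They can exchange money, as in Knaster's procedure [12]. They can also own some items jointly, as in the Adjusted Winner procedure [6]. Both remedies are costly, because cash may be scarce and joint ownership has to be managed.

Aziz [2] showed that money alone can deliver envy-freeness and equitability together. He also observed that the subsidy can reach $(n-1)m$ when each item is worth at most one dollar. Envy-freeness on its own never costs more than $n-1$ dollars under additive valuations [8]. At the other extreme, if all agents have the same total value, then sharing $n(n-1)$ items achieves both properties with no money [1, 15]. We ask what happens in between: how much money do the two properties cost if only $k$ items may be shared?

**Contributions.** All valuations in this paper are additive, with item values in $[-1,1]$. An instance is *normalized* if all agents have the same value for the set of all items.

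Our main result (Theorem 2) concerns normalized goods. For $2\le q\le n$ and $k=\binom q2-1$, the worst-case minimal subsidy is

$$\Big(\frac nq-1\Big)m\ \pm\ O(n^2q).$$

Equivalently, if payments are balanced, then the largest payment is $(1/q-1/n)m\pm O(nq)$ in the worst case. Thus $0,2,5,9,\dots$ shared items reduce the cash that an agent needs to at most about $m/2,\,m/3,\,m/4,\,m/5,\dots$. Every other budget $k<\binom n2$ lies between two consecutive values of $q\approx\sqrt{2k}$.

The standard tool, consensus splitting, needs $n(q-1)$ sharings for the same guarantee. Our budget does not depend on $n$ at all. It comes from a theorem on polytopes (Theorem 1), which shows that a partition into $q$ bundles with distinct highest valuers can be rounded until at most $\binom q2$ sharings remain.

The same tools give two further results. For arbitrary additive valuations, $\binom n2$ sharings come within $n^3$ dollars of the subsidy needed with fully divisible items (Theorem 3). For normalized chores, the worst-case subsidy stays close to $m$ for all budgets below $\binom{n-1}2$ sharings, and is bounded independently of $m$ at $\binom n2-1$ sharings (Theorem 4).

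Finally, for normalized goods we compute in polynomial time an envy-free and equitable allocation with no payments and at most $\binom n2+n-2$ sharings. Some instances require $\binom n2$ shared items (Theorem 5).

## 2. Related Work

Halpern and Shah [10] asked how much subsidy envy-freeness requires. One dollar per agent suffices for additive goods [8], and for mixtures of goods and chores [13]. Aziz [2] characterized the allocations that payments can make both envy-free and equitable. He also showed that the minimal payments are NP-hard to approximate within any factor. Wang and Wei [16] proved that the worst-case subsidy for the two properties is $(n-1)m$ for goods and $m$ for chores. Their lower bounds use instances that are not normalized, and neither paper allows sharing.

Without money or sharing, Hosseini et al. [11] showed that even the "up to one item" relaxations of the two properties can conflict in normalized instances.

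Sandomirskiy and Segal-Halevi [14] proposed minimizing the number of sharings subject to exact fairness. For normalized goods, either property alone needs at most $n-1$ sharings [15]. For two agents, Adjusted Winner achieves both with one sharing [6], and Bredereck et al. [7] study selling items in place of that sharing. With three or more agents, the two properties can be incompatible with Pareto optimality [5]. They can always be met by a *consensus* partition, in which every agent finds all bundles equally valuable [1]. A consensus partition into $q$ bundles needs $n(q-1)$ sharings in the worst case [9].

We use the basic-solution argument of [9, 15] as a preprocessing step. The potential function in Lemma 4 is adapted from Bansal's analysis of iterated rounding [3]. Our lower bounds use valuations that are nearly linearly dependent. Linear dependence appears as an obstacle to strong fairness in the work of Barbanel [4].

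## 3. Setup

There is a set $N=[n]$ of $n\ge2$ agents and a set $T$ of $m$ items. Agent $i$ has value $v_i(t)\in[-1,1]$ for item $t$. The items are *goods* if all values are nonnegative, and *chores* if all values are nonpositive. A *bundle* is a vector $y\in[0,1]^T$, and its value is $v_i(y)=\sum_t v_i(t)y(t)$. In a normalized instance, $V$ denotes the common value $v_i(T)$.

A *$q$-partition* is a tuple $x=(x_1,\dots,x_q)$ of bundles with $\sum_jx_j(t)=1$ for every $t$. An *allocation* is an $n$-partition in which agent $j$ receives $x_j$. Its social welfare is $SW(x)=\sum_jv_j(x_j)$.

An item is *shared* if at least two bundles contain a positive part of it. The number of *sharings* is

$$\operatorname{sh}(x)=|\{(j,t):x_j(t)>0\}|-m.$$

It is at least the number of shared items.

An *outcome* $(x,p)$ consists of an allocation and a payment $p_i$ made by each agent $i$. It is *envy-free* if $v_i(x_i)-p_i\ge v_i(x_j)-p_j$ for all $i,j$. It is *equitable* if $v_i(x_i)-p_i$ is the same for all $i$. Following [2], an allocation is *EFEQ-convertible* if some payments give it both properties.

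The following characterization is known for indivisible items [2, 16]. The proof is unchanged for fractional bundles.

**Lemma 1.** *An allocation $x$ is EFEQ-convertible if and only if $v_j(x_j)\ge v_i(x_j)$ for all $i,j\in N$.*

*Proof.* Equitability means that $p_j=v_j(x_j)-c$ for some constant $c$. Envy-freeness then reads $c\ge v_i(x_j)-v_j(x_j)+c$. ∎

Let $x$ be EFEQ-convertible. If agents may only receive money, the cheapest choice is $c=\max_jv_j(x_j)$. The total subsidy is then

$$\operatorname{sub}(x)=n\max_jv_j(x_j)-SW(x).$$

If the payments must be *balanced*, meaning that they sum to zero, then $c=SW(x)/n$. The largest payment is then exactly $\operatorname{sub}(x)/n$. Every bound on the subsidy is therefore also a bound on the cash that an agent needs under balanced payments.

For an instance and a budget $k$, consider the least value of $\operatorname{sub}(x)$ over EFEQ-convertible allocations with $\operatorname{sh}(x)\le k$. Let $S(n,m,k)$ be its supremum over all normalized instances with $n$ agents and $m$ goods. Normalization is needed for sharing to help in the worst case. If one agent values every good strictly more than all others do, then Lemma 1 forces her to take everything.

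## 4. A sparsity property of convertible allocations

We first show that a single sharing can replace a large amount of money.

**Example 1.** There are three agents, a special good $a$, and 300 identical ordinary goods. Every agent has total value 300.

| Agent | $a$ | each ordinary good |
|---|---|---|
| 1 | $0$ | $1$ |
| 2 | $1$ | $299/300$ |
| 3 | $1/2$ | $599/600$ |

Since $v_3=(v_1+v_2)/2$, agent 3 can only hold a bundle on which agents 1 and 2 agree. Such a bundle contains the same fraction of $a$ as of the ordinary goods. Without sharing, she gets nothing or everything. So at most two agents receive goods, and the subsidy is at least $SW(x)/2\ge150$.

Now give 100 ordinary goods to each agent, two thirds of $a$ to agent 2, and one third of $a$ to agent 3. This allocation is EFEQ-convertible with subsidy $2/3$. ∎

In general, we want to spread the goods evenly over as many bundles as possible, with a different highest valuer for each bundle. For $q$ bundles with fixed owners, Lemma 1 imposes $q(n-1)$ inequalities. A standard rounding argument may spend one sharing on each of them. We do better by letting the owners change during the rounding.

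Let $2\le q\le n$, and let $B$ be a real $n\times q$ matrix. Let $G(B)$ be the set of positions $(i,j)$ at which $B_{ij}$ is a largest entry of column $j$. A *matching* of $B$ is an injection $a:[q]\to[n]$ with $(a(j),j)\in G(B)$ for all $j$. We call $B$ *assignable* if it has a matching.

**Theorem 1.** *Let $P$ be a polytope and let $A:P\to\mathbb R^{n\times q}$ be affine, where $2\le q\le n$. Let $\ell$ be a linear function, and let $x\in P$ be such that $A(x)$ is assignable.*

*(i) There is a point $y$ on a face of $P$ of dimension at most $\binom q2$ such that $A(y)$ is assignable and $\ell(y)\ge\ell(x)$.*

*(ii) If every matrix in $A(P)$ has equal row sums, the bound on the dimension improves to $\binom q2-1$.*

*Proof.* In case (i), let $\mathcal E$ be the space of all $n\times q$ matrices. In case (ii), let it be the space of those with equal row sums. We prove the claim for a generic perturbation of $A$ and then pass to the limit.

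*Step 1: the perturbation.* Let $G$ be a set of positions that meets every column. Let $L_G$ be the subspace of matrices in $\mathcal E$ whose entries on $G$ are constant within each column. Its codimension in $\mathcal E$ is at most $|G|-q$. For a face $F$ of $P$, let $D_F$ be its space of directions. Write $A'$ for the linear part of $A$, so that $A'D_F\subseteq\mathcal E$.

Call $E\in\mathcal E$ *generic* if, for all $F$ and $G$,

$$A(z)+E\in L_G\text{ for some }z\in F\quad\Longrightarrow\quad A'D_F+L_G=\mathcal E.\tag{1}$$

For fixed $F$ and $G$, the matrices that violate (1) lie in a translate of the proper subspace $A'D_F+L_G$. There are finitely many pairs $(F,G)$, so generic matrices are dense in $\mathcal E$.

Fix a matching $a$ of $A(x)$. Consider the open cone of matrices $E\in\mathcal E$ with $E_{a(j),j}>E_{ij}$ for all $j$ and all $i\ne a(j)$. It is nonempty, because it contains the matrix

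$$E_{ij}=\mathbf 1[i=a(j)]-\tfrac1q\mathbf 1[i\in a([q])],$$

whose rows sum to zero. Fix a generic $E$ in this cone.

The set $Z$ of points $z\in P$ for which $A(z)+E$ is assignable is compact and contains $x$. Choose $y\in Z$ to maximize $\ell$ and, subject to that, the Euclidean norm. Then $y$ is not the midpoint of two distinct points of $Z$. Let $F$ be the face that contains $y$ in its relative interior. Put $B=A(y)+E$ and $G=G(B)$. Note that $B\in L_G$.

*Step 2: two-sided directions.* Call $H\in\mathcal E$ *two-sided* if $B+\varepsilon H$ and $B-\varepsilon H$ are both assignable for all sufficiently small $\varepsilon>0$.

For small $\varepsilon$, the maxima in a column of $B+\varepsilon H$ are found by maximizing $H$ over the positions of $G$ in that column. Hence being two-sided depends only on the class of $H$ modulo $L_G$. In particular, every element of $L_G$ is two-sided.

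By the choice of $y$, the matrix $A'\xi$ is not two-sided for any nonzero $\xi\in D_F$. So the map $D_F\to\mathcal E/L_G$ induced by $A'$ is injective, and

$$\dim F\le|G|-q.\tag{2}$$

By (1), this map is also surjective. Therefore

$$\text{no }H\in\mathcal E\setminus L_G\text{ is two-sided.}\tag{3}$$

*Step 3: in case (ii), $G$ contains no full row.* Let $U^{ij}$ be the matrix with a one in position $(i,j)$ and zeros elsewhere. Suppose that $G$ contains a full row. That row of $B$ dominates every other row and has the same sum, so $G$ contains all positions.

Take $H=U^{11}-U^{12}\in\mathcal E\setminus L_G$. The map $j\mapsto j$ is a matching of $B+\varepsilon H$. Exchanging its first two values gives a matching of $B-\varepsilon H$. This contradicts (3).

*Step 4: $B$ has exactly one matching.* Suppose that $b$ and $b'$ are matchings with $b(j)\ne b'(j)$, and put $i=b(j)$. In case (i), let $H=U^{ij}$. In case (ii), use Step 3 to choose $(i,j')\notin G$, and let $H=U^{ij}-U^{ij'}$.

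In both cases $H\in\mathcal E$, and its only nonzero entry on $G$ is at $(i,j)$. Since $(b'(j),j)\in G$, we have $H\notin L_G$. For small $\varepsilon>0$, $b$ is a matching of $B+\varepsilon H$ and $b'$ is a matching of $B-\varepsilon H$. This again contradicts (3).

*Step 5: counting.* Let $b$ be the unique matching. A row outside the image of $b$ contains no position of $G$, since otherwise a column could be reassigned to that row.

For distinct $j,j'\in[q]$, draw an arc $j\to j'$ if $(b(j),j')\in G$. A directed cycle would give a second matching, so this digraph is acyclic. It has $|G|-q$ arcs, and hence $|G|-q\le\binom q2$.

If equality holds, the digraph is an acyclic tournament. Then some vertex has an arc to every other vertex, and $G$ contains a full row. Step 3 excludes this in case (ii). By (2), $\dim F$ satisfies the claimed bound in both cases.

*Step 6: the limit.* Let $E\to0$ through generic matrices of the cone. Along a subsequence, $F$ and $b$ are constant and $y$ converges to some $y^*\in F$. Then $b$ is a matching of $A(y^*)$, and $\ell(y^*)\ge\ell(x)$. ∎

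Since $\ell$ is arbitrary, the theorem says that $x$ is a convex combination of points that have assignable matrices and lie on faces of the stated dimension. This dimension does not depend on the number of rows.

## 5. An algorithm to achieve fairness with few sharings

Fix $2\le q\le n$. Call a $q$-partition $x$ *assignable* if its value matrix $(v_i(x_j))$ is assignable. Handing out the bundles along a matching, with nothing for the other $n-q$ agents, gives an EFEQ-convertible allocation by Lemma 1. Its social welfare is

$$W(x)=\sum_j\max_iv_i(x_j).$$

In a normalized instance, every value matrix has equal row sums. We therefore put $K=\binom q2-1$ if the instance is normalized, and $K=\binom q2$ otherwise.

**Lemma 2.** *Let $x$ be an assignable $q$-partition with $\operatorname{sh}(x)>K$, and let $\ell$ be linear. There is an assignable $q$-partition $y$ with $\ell(y)\ge\ell(x)$ whose support is strictly contained in that of $x$, and which differs from $x$ on at most $K+1$ items.*

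*Proof.* For each item $t$, choose a nonempty set $J_t\subseteq\{j:x_j(t)>0\}$ so that $\sum_t(|J_t|-1)=K+1$. Let $P$ consist of the $q$-partitions that agree with $x$ at every position $(j,t)$ with $j\notin J_t$.

This polytope is a product of simplices and has dimension $K+1$. At most $K+1$ items vary in it. On each proper face, some coordinate that is positive in $x$ vanishes. Apply Theorem 1 to $P$ and the value matrix. ∎

Repeating this step gives the following method.

> **Algorithm 1: Envy-freeness and equitability with at most $K$ sharings**
>
> **Input:** additive valuations and an assignable $q$-partition $x$.
>
> 1. While $\operatorname{sh}(x)>K$, choose a linear function $\ell$ and replace $x$ by a partition given by Lemma 2.
> 2. Hand out the bundles along a matching. Call the resulting allocation $y$.
> 3. Set $c=\max_jv_j(y_j)$ for subsidies, or $c=SW(y)/n$ for balanced payments.
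> 4. Return $y$ and the payments $p_j=v_j(y_j)-c$.

It remains to control how far the values drift. We give two bounds. The first does not depend on $m$, and the second depends only logarithmically on $n$.

**Lemma 3.** *For every assignable $q$-partition $x$, there is an assignable $q$-partition $y$ with $\operatorname{sh}(y)\le K$ and $W(y)\ge W(x)$ such that*

$$|v_i(y_j)-v_i(x_j)|\le n(q-1)\quad\text{for all }i,j.$$

*Proof.* The $q$-partitions with the same value matrix as $x$ form a polytope. It is defined by nonnegativity and $m+n(q-1)$ equations, since the last column is determined by the others. A vertex $x'$ of this polytope has $\operatorname{sh}(x')\le n(q-1)$.

Let $a$ be a matching for $x'$. Run the loop of Algorithm 1 from $x'$ with the fixed function $\ell(z)=\sum_jv_{a(j)}(z_j)$. The result $y$ satisfies $W(y)\ge\ell(y)\ge\ell(x')=W(x)$. Supports only shrink, so only the shared items of $x'$ move. There are at most $n(q-1)$ of these. ∎

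**Lemma 4.** *For normalized goods, there is an assignable $q$-partition $y$ with $\operatorname{sh}(y)\le\binom q2-1$ such that*

$$v_i(y_j)\le\frac Vq+4\sqrt{qV\ln n}+4q^2\ln n\quad\text{for all }i,j.$$

*Proof.* Start Algorithm 1 from the uniform partition $x_j(t)=1/q$. It is assignable because all entries of its value matrix are equal. Put $d=\binom q2$, and define $\theta$ by

$$1/\theta=2q^2+\sqrt{qV/\ln n}.$$

Then $4d\theta\le1$. Let

$$Y_{ij}(x)=\theta\Big(v_i(x_j)-\frac Vq\Big)+4d\theta^2\sum_tv_i(t)^2x_j(t)(1-x_j(t)),\qquad\Psi(x)=\sum_{i,j}e^{Y_{ij}(x)}.$$

At the current partition $x$, choose $\ell=-\nabla\Psi(x)$, and let $y$ be the next partition. We claim that $\Psi(y)\le\Psi(x)$.

Fix $i,j$ and write $\delta_t=y_j(t)-x_j(t)$. Then

$$Y_{ij}(y)-Y_{ij}(x)=z_{ij}-4d\theta^2\sum_tv_i(t)^2\delta_t^2,$$

where

$$z_{ij}=\sum_t\big(\theta v_i(t)+4d\theta^2v_i(t)^2(1-2x_j(t))\big)\delta_t.$$

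The coefficient of $\delta_t$ is at most $2\theta v_i(t)$ in absolute value, and at most $d$ of the $\delta_t$ are nonzero. Hence $|z_{ij}|\le2d\theta\le1/2$. The Cauchy–Schwarz inequality gives $z_{ij}^2\le4d\theta^2\sum_tv_i(t)^2\delta_t^2$.

Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, we obtain

$$\Psi(y)\le\sum_{i,j}e^{Y_{ij}(x)}(1+z_{ij})=\Psi(x)+\langle\nabla\Psi(x),y-x\rangle\le\Psi(x).$$

This proves the claim.

At the start, $Y_{ij}\le4d\theta^2V/q\le2qV\theta^2$ for all $i,j$. The second term of $Y_{ij}$ is always nonnegative. The final partition $y$ therefore satisfies

$$v_i(y_j)-\frac Vq\le\frac{\ln(nq)}\theta+2qV\theta\le4q^2\ln n+4\sqrt{qV\ln n}.\qquad∎$$

## 6. Minimal payments with a budget of sharings

We now show that the budget $\binom q2-1$ cannot be used more effectively. The construction iterates Example 1, so that each agent from the third onwards is almost a weighted average of the agents before her.

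Fix $2\le q<n$, an integer $V\ge1$, and a small $\varepsilon>0$. The goods form classes $T_1,\dots,T_q$. Class $T_1$ has $V$ goods, and each other class has $q$ goods. For a bundle $y$, let

$$f_l(y)=\frac1{|T_l|}\sum_{t\in T_l}y(t).$$

Put $g_l=f_l-f_1$ for $2\le l\le q$, and $g_l=0$ for $l>q$. The valuations are

$$v_1=Vf_1,\qquad v_i=V\Big(f_1+\sum_{l=2}^{i-1}\varepsilon^lg_l+2\varepsilon^ig_i\Big)\quad(2\le i\le n).\tag{4}$$

Every agent has total value $V$. For small $\varepsilon$, all item values lie in $[0,1]$.

**Lemma 5.** *Under (4), if a bundle $y$ satisfies $v_j(y)\ge v_i(y)$ for all $i<j$, then $|g_l(y)|\le2^n\varepsilon$ for $2\le l<j$.*

*Proof.* Put $b_l=\varepsilon^lg_l(y)$. For $1\le i<j$, put $R_i=\sum_{l=i+1}^{j-1}b_l+2b_j$.

Comparing agent $j$ with agent 1 gives $R_1\ge0$. Comparing her with agent $i$, where $2\le i<j$, gives $b_i\le R_i$. Thus $R_{i-1}=b_i+R_i\le2R_i$, and

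$$0\le R_1\le2R_2\le\dots\le2^{j-2}R_{j-1}=2^{j-1}b_j\le2^n\varepsilon^j.$$

So every $R_i$ lies in $[0,2^n\varepsilon^j]$. It follows that $|b_l|=|R_{l-1}-R_l|\le2^n\varepsilon^j$. Dividing by $\varepsilon^l$ proves the lemma. ∎

**Lemma 6.** *Let $\varepsilon$ be sufficiently small in terms of $n$ and $V$. Under (4), let $x$ be an EFEQ-convertible allocation with $\operatorname{sub}(x)\le(n/q-1)V-1$. Then $f_1(x_j)<1/q$ for all $j$, and at least $\binom q2$ goods outside $T_1$ are shared.*

*Proof.* The implicit constants below depend only on $n$ and $V$. Put $\alpha_j=f_1(x_j)$, so that $\sum_j\alpha_j=1$. Since $v_j(x_j)=V\alpha_j+O(\varepsilon)$, we have

$$\operatorname{sub}(x)=V(n\max_j\alpha_j-1)+O(\varepsilon).$$

For small $\varepsilon$, the hypothesis gives $\alpha_j\le1/q-1/(2nV)$ for all $j$.

Fix $l$ with $2\le l\le q$. By Lemmas 1 and 5, every agent $j>l$ has

$$f_l(x_j)=\alpha_j+O(\varepsilon)<1/q.$$

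None of these agents holds a whole good of $T_l$. So every good of $T_l$ of which one of them holds a part is shared. Moreover,

$$\sum_{j>l}f_l(x_j)=1-\sum_{j\le l}\alpha_j+O(\varepsilon)>1-\frac lq.$$

Together they hold more than $q-l$ units of $T_l$, and hence parts of at least $q-l+1$ of its goods. Summing over $l=2,\dots,q$ gives $\binom q2$ shared goods. ∎

We can now prove the main result.

**Theorem 2.** *Let $2\le q\le n$, $m\ge q^2$ and $k=\binom q2-1$. The worst-case minimal subsidy for normalized additive goods satisfies*

$$\Big(\frac nq-1\Big)m-nq\ \le\ S(n,m,k)\ \le\ \Big(\frac nq-1\Big)m+n\Delta,$$

*where*

$$\Delta=\min\big\{nq,\ 4\sqrt{qm\ln n}+4q^2\ln n\big\}.$$

*The same bounds hold if $k$ limits the number of shared items rather than the number of sharings. For fixed $q$ and rational values, an EFEQ-convertible allocation with at most $k$ sharings and subsidy at most $(n/q-1)V+n^2q$ can be computed in polynomial time.*

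*Proof.* For the upper bound, apply Lemma 3 to the uniform $q$-partition, or apply Lemma 4. Since $V\le m$, one of them gives an assignable $q$-partition $y$ with at most $k$ sharings and all values at most $V/q+\Delta$. Also $W(y)\ge\sum_jv_1(y_j)=V$. The subsidy is therefore at most $(n/q-1)V+n\Delta$.

The lower bound is trivial for $q=n$. For $q<n$, use (4) with $V=m-q(q-1)$. By Lemma 6, every EFEQ-convertible allocation with at most $k$ shared items has subsidy greater than

$$\Big(\frac nq-1\Big)m-(n-q)(q-1)-1\ \ge\ \Big(\frac nq-1\Big)m-nq.$$

The upper bound counts sharings and the lower bound counts shared items, so both hold under either measure.

For the running time, compute the vertex $x'$ in the proof of Lemma 3 and run Algorithm 1 with $\ell=0$. There are at most $n(q-1)$ iterations. In each, we try the at most $n^q$ injections and the at most $2(k+1)$ coordinates that could be set to zero. Each choice is a linear feasibility problem, and we take a vertex of a feasible one.

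After the values are scaled to integers, this vertex solves a linear system of bounded dimension. Its coefficients come from the input, and its right-hand side consists of integer combinations of the current coordinates. So each iteration multiplies the common denominator by an integer of polynomial length. ∎

Since $S(n,m,k)$ is nonincreasing in $k$, the theorem also locates the subsidy for all other budgets.

**Corollary 1.** *Suppose that $k\to\infty$, $k<\binom n2$ and $m/(k^{3/2}\ln n)\to\infty$. Then*

$$S(n,m,k)+m=(1+o(1))\frac{nm}{\sqrt{2k}}.$$

*Proof.* Let $q$ be the largest integer with $\binom q2-1\le k$, so that $q=\sqrt{2k}+O(1)$. Apply the upper bound of Theorem 2 with $q$, and the lower bound with $\min\{q+1,n\}$. Both error terms are $o(nm/q)$. ∎

Next we drop normalization and allow values of both signs. Here we compare with the best outcome for the given instance.

**Theorem 3.** *Consider arbitrary additive valuations with item values in $[-1,1]$, and let $s^*$ be the minimal subsidy when all items may be shared. There is an EFEQ-convertible allocation with at most $\binom n2$ sharings and subsidy at most $s^*+n^3$.*

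*For $n\ge3$, no guarantee of the form $s^*+h(n)$ is possible with fewer than $\binom{n-1}2$ shared items.*

*Proof.* Apply Lemma 3 with $q=n$ to an optimal allocation. The welfare does not fall, and the largest entry of the value matrix rises by at most $n(n-1)$. This gives the first claim.

For the second, use Theorem 2 with $q=n-1$. Its instances have $s^*=0$ because they are normalized. With fewer than $\binom{n-1}2$ shared items, they need a subsidy of at least $m/(n-1)-n^2$. ∎

For chores, small budgets give almost no benefit in the worst case. The reason is that a single agent without chores sets the utility to which everyone else must be raised.

**Theorem 4.** *Consider normalized additive chores with $m\ge n\ge3$. For every budget of fewer than $\binom{n-1}2$ sharings, the worst-case minimal subsidy lies between $m-n$ and $m$. With $\binom n2-1$ sharings it is at most $n^3$.*

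*Proof.* Giving all chores to one agent needs a subsidy of at most $m$. The bound $n^3$ follows from Lemma 3 applied to the uniform $n$-partition.

For the lower bound, let $T_1$ have $M=m-n+2$ items, and let $T_2,\dots,T_{n-1}$ be singletons. Use the negatives of the valuations (4), with $M$ in place of $V$ and $g_n=0$. The proof of Lemma 5 applies with each $b_l$ replaced by $-b_l$.

Let $x$ be EFEQ-convertible and put $\alpha_j=f_1(x_j)$. Then

$$\operatorname{sub}(x)=M(1-n\min_j\alpha_j)+O(\varepsilon).$$

If $\operatorname{sub}(x)\le M-1$ and $\varepsilon$ is small, then every $\alpha_j$ is at least $1/(2nM)$. For $2\le l\le n-1$, each agent $j>l$ holds a part $\alpha_j+O(\varepsilon)>0$ of the item in $T_l$. These parts sum to less than one, so the item has at least $n-l+1$ holders. The number of sharings is at least $\sum_{l=2}^{n-1}(n-l)=\binom{n-1}2$. ∎

## 7. Fairness without payments

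For normalized goods, $\binom n2-1$ sharings bound the subsidy independently of $m$. We show that $n-1$ further sharings remove it entirely.

The case $V=0$ is trivial, so rescale the values to have $V=1$. Consider the following linear program over allocations $x$ and numbers $\lambda$:

$$\text{maximize }\lambda\quad\text{subject to}\quad v_j(x_j)=\lambda\ \text{ for all }j,\qquad v_i(x_j)\le\lambda\ \text{ for all }i\ne j.\tag{5}$$

Its feasible points are the envy-free and equitable allocations. The uniform allocation shows that the optimum is at least $1/n$.

**Lemma 7.** *For normalized goods, every optimal vertex $(x,\lambda)$ of (5) has $\operatorname{sh}(x)\le\binom{n+1}2-2$.*

*Proof.* Write $i\to j$ if $v_i(x_j)=\lambda$. This digraph has a loop at every vertex. Let $\rho_j$ be the rank of the valuations $\{v_i:i\to j\}$ restricted to the support of $x_j$.

*Step 1: sharings are bounded by ranks.* Let $U$ be the space of vectors $(v_i(\xi_j))_{i\to j}$, where each $\xi_j$ is a real vector that vanishes outside the support of $x_j$. Then $\dim U=\sum_j\rho_j$. Taking $\xi=x/\lambda$ shows that $U$ contains the all-ones vector.

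The tuples $\xi$ that also satisfy $\sum_j\xi_j=0$ form a space of dimension $\operatorname{sh}(x)$. If $\operatorname{sh}(x)\ge\dim U$, some nonzero such $\xi$ has $v_i(\xi_j)$ equal to a constant $c$ on all arcs. Both points $(x\pm\varepsilon\xi,\lambda\pm\varepsilon c)$ are then feasible for small $\varepsilon$, which is impossible at a vertex. Hence

$$\operatorname{sh}(x)\le\sum_j\rho_j-1.\tag{6}$$

*Step 2: duality.* An optimal dual solution consists of numbers $w_j$, numbers $\beta_{ij}\ge0$ for $i\ne j$, and item prices $\pi(t)$. Extend $\pi$ additively to bundles, and put

$$s_j=w_jv_j-\sum_{i\ne j}\beta_{ij}v_i,\qquad\mu_j=w_j-\sum_{i\ne j}\beta_{ij}.$$

Dual feasibility and complementary slackness give the following:

- $\sum_j\mu_j=1$ and $\pi(T)=\lambda$;
- $s_j(t)\le\pi(t)$, with equality whenever $x_j(t)>0$;
- $\beta_{ij}=0$ unless $i\to j$.

For every arc $i\to j$, it follows that

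$$\lambda\mu_j=s_j(x_j)=\pi(x_j)\ \ge\ s_i(x_j)\ \ge\ \lambda\mu_i.\tag{7}$$

So $\mu$ is nondecreasing along arcs and constant on strongly connected components.

Let $N^+=\{j:\mu_j>0\}$ and $r=|N^+|$. No arc leaves $N^+$. Since $\mu_j=s_j(T)\le\pi(T)=\lambda$ and $\sum_j\mu_j=1$, we have $r\ge1/\lambda$. Each agent's bundle values are nonnegative and sum to one. Her out-degree, including the loop, is therefore at most $1/\lambda\le r$.

*Step 3: bounding the ranks.* Fix $j\in N^+$. Among the agents $i$ with $i\to j$, let $I$ contain those in the strongly connected component of $j$, and let $O$ contain the rest.

For $i\in I$, both inequalities in (7) are equalities. Thus $s_i=\pi$ on the support of $x_j$, and $\beta_{hi}>0$ implies $h\to j$. On that support we obtain

$$w_iv_i-\sum_{h\in I\setminus\{i\}}\beta_{hi}v_h=\pi+\sum_{h\in O}\beta_{hi}v_h\qquad(i\in I).$$

The coefficient matrix on the left is strictly diagonally dominant because $\mu_i>0$, so it is invertible. On the support of $x_j$, every $v_i$ with $i\in I$ therefore lies in the span of $\pi$ and $\{v_h:h\in O\}$. Hence $\rho_j\le1+|O|$.

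For $j\notin N^+$, we bound $\rho_j$ by the in-degree of $j$. All arcs into such a vertex start outside $N^+$.

Within $N^+$, at most $\binom r2$ arcs join distinct components. At most $(n-r)r$ arcs start outside $N^+$. Therefore

$$\sum_j\rho_j\le r+\binom r2+(n-r)r=\binom{n+1}2-\binom{n-r+1}2.$$

The sum can equal $\binom{n+1}2$ only if $r=n$ and the digraph without its loops is an acyclic tournament. Then some agent values every bundle at $\lambda$, so $\lambda=1/n$. This forces every agent to value every bundle at $\lambda$, which contradicts acyclicity.

Hence $\sum_j\rho_j\le\binom{n+1}2-1$, and (6) proves the lemma. ∎

**Theorem 5.** *For normalized additive goods, there is an envy-free and equitable allocation with no payments and at most $\binom n2+n-2$ sharings. It can be chosen to maximize the common utility among all envy-free and equitable allocations, and for rational values it can be computed in polynomial time.*

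*For every $n\ge2$, there is a normalized goods instance in which every envy-free and equitable allocation without payments shares at least $\binom n2$ items.*

*Proof.* An optimal vertex of (5) can be computed in polynomial time. Lemma 7 applies to it, and $\binom{n+1}2-2=\binom n2+n-2$.

For the lower bound with $n=2$, take a single good. For $n\ge3$, use (4) with $q=V=n-1$. Then $(n/q-1)V-1=0$, so Lemma 6 applies to every allocation that is envy-free and equitable without payments.

It gives $\binom{n-1}2$ shared goods outside $T_1$. It also shows that every agent holds less than one unit of $T_1$, so all $n-1$ goods of $T_1$ are shared. The total is at least $\binom n2$. ∎

For two agents, both bounds equal the single sharing used by Adjusted Winner.

## 8. Conclusions

We have determined the rate at which sharing replaces money when envy-freeness and equitability are both required. The table summarizes the results for normalized additive goods, with $n$ fixed and $m$ growing.

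| Number of shared items | Worst-case minimal subsidy |
|---|---|
| $0$ | $(n/2-1)m\pm O_n(1)$ |
| $\binom q2-1$, where $2\le q\le n$ | $(n/q-1)m\pm O_n(1)$ |
| $\binom n2-1$ | positive and at most $n^3$ |
| $\binom n2+n-2$ | $0$ |

Three questions remain open. For budgets strictly between $\binom q2-1$ and $\binom{q+1}2-1$, we only place the coefficient of $m$ between $n/(q+1)-1$ and $n/q-1$. The two bounds in Theorem 5 differ by $n-2$. Finally, we have shown that Algorithm 1 can be run in polynomial time for each fixed $q$, and we do not know whether this is possible when $q$ is part of the input.

## References

[1] N. Alon. Splitting necklaces. *Advances in Mathematics* 63, 1987.

[2] H. Aziz. Achieving envy-freeness and equitability with monetary transfers. arXiv:2003.08125, 2020.

[3] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

[4] J. B. Barbanel. Super envy-free cake division and independence of measures. *Journal of Mathematical Analysis and Applications* 197, 1996.

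[5] S. J. Brams, M. A. Jones and C. Klamler. N-person cake-cutting: There may be no perfect division. *American Mathematical Monthly* 120, 2013.

[6] S. J. Brams and A. D. Taylor. *Fair Division: From Cake-Cutting to Dispute Resolution*. Cambridge University Press, 1996.

[7] R. Bredereck, B. Sun, E. Briman and N. Talmon. Adjusted Winner: From splitting to selling. arXiv:2602.12231, 2026.

[8] J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki and A. Vetta. One dollar each eliminates envy. *EC*, 2020.

[9] P. W. Goldberg, A. Hollender, A. Igarashi, P. Manurangsi and W. Suksompong. Consensus halving for sets of items. arXiv:2007.06754, 2020.

[10] D. Halpern and N. Shah. Fair division with subsidy. *SAGT*, 2019.

[11] H. Hosseini, S. Pathak, L. Xia and C. Zhang. Simultaneous envy and equitability guarantees. arXiv:2608.26410, 2026.

[12] B. Knaster. Sur le problème du partage pragmatique de H. Steinhaus. *Annales de la Société Polonaise de Mathématique* 19, 1946.

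[13] X. Lu, S. Mackenzie and M. Suzuki. Optimal subsidy bounds for goods and chores: One dollar each suffices. arXiv:2607.10089, 2026.

[14] F. Sandomirskiy and E. Segal-Halevi. Efficient fair division with minimal sharing. arXiv:1908.01669, 2019.

[15] E. Segal-Halevi. Fair division with bounded sharing. arXiv:1912.00459, 2019.

[16] Y. Wang and T. Wei. Achieving equitability with subsidy. arXiv:2505.23251, 2025.
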